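\documentclass[11pt,oneside]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\BF}{\mathrm{BF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{center}
\textbf{\large Correlation inequalities for spherically symmetric distributions\\
and Bayesian model comparison}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We prove versions of the Gaussian correlation inequality which hold at
fixed radius, and hence for every spherically symmetric distribution on
$\R^N$. Consider two symmetric convex constraints on projections of
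dimensions $k$ and $d$, where $k+d\le N$. We show that their joint
probability is smallest when the projections are orthogonal, and is
monotone as their cross-correlation is scaled up, provided that
$N\ge k+d+2(k-1)$. This contains Royen's theorem and the slab inequality
of Das Gupta et al. The extra $2(k-1)$ dimensions are not needed if
$k\le2$ or if one set is an ellipsoid. As an application, we consider
linear models with arbitrary $r$-priors and unknown dispersion whose
dimensions sum to at most the sample size. The probability of selecting
the true model is then largest when the models are mutually orthogonal.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about any scheme for variable selection is how often it
finds the right model, and how this depends on the correlations between
the candidates. In the Bayesian treatment, models $\cM_m$ with prior
probabilities $p_m$ are ranked by $p_m\BF_m$, where $\BF_m$ is the ratio
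of the evidence for $\cM_m$ to that for a null model. The probability
that the top-ranked model is the true one can be written under the null
as
\begin{align}
  \label{success}
  E_0\max_m p_m\BF_m
  =\int_0^\infty\bigl[1-P_0(p_m\BF_m\le c\ \text{for all }m)\bigr]\,dc .
\end{align}
For Gaussian regression, \citet{DE} proposed to build the parameter prior
from uniform distributions on spheres, mixed over the radius $r$. They
stressed that these $r$-priors reach beyond the Gaussian prior of
\citet{Zellner} and the Gaussian mixtures of \citet{Liang}. When the
dispersion is unknown, a second sphere appears: the Bayes factors depend
only on the direction of the data vector, which is uniform under the null.
Each event in (\ref{success}) confines that direction to a symmetric
convex cylinder. One is thus led to ask how such events interact when the
radius is held fixed.

For Gaussian vectors the answer is known: symmetric convex events are
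positively correlated. This was shown by \citet{Sidak} and \citet{Khatri}
when one set is a slab, by \citet{Pitt} in the plane, by \citet{Harge}
when one set is an ellipsoid, and by \citet{Royen} in general. Recent
Gaussian extensions are found in \citet{MNT}, and statistical uses in
\citet{JKW}. A Gaussian comparison can be averaged over a scale parameter
and so carries over to Gaussian mixtures, but it cannot simply be
conditioned on the radius. Indeed, positive correlation is false on the
sphere. If $U$ is uniform on the unit sphere and $1/\sqrt2<c<1$, the
events $|U_1|\le c$ and $|U_2|\le c$ have disjoint complements and are
negatively correlated.

The appropriate replacement for independence is orthogonal position.
\citet{DEOPSS} proved for every elliptically contoured distribution that
the joint probability of a symmetric convex set and a \emph{slab}
increases with their correlation. The problem of replacing the slab by a
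second convex set goes back to that paper, and its Gaussian case is the one
settled by Royen. We know of no earlier result for two general convex sets
of arbitrary dimension outside the class of Gaussian mixtures.

In this paper we prove the inequality for every spherically symmetric
distribution and all pairs of symmetric convex sets, provided that the
ambient space has $2(k-1)$ dimensions to spare, $k$ being the dimension of
the smaller set. For $k=1$ this is the theorem of Das Gupta et al. A
Gaussian vector can be extended by any number of coordinates, so Royen's
theorem is also contained in it. We further show that no spare dimensions
are needed for planar sets or for ellipsoids, which extends the theorems
of Pitt and Harg\'e to all elliptically contoured distributions. The case
of general sets with $k\ge3$ and fewer than $2(k-1)$ spare dimensions is
not settled here.

The general result uses Royen's expansion in principal minors and his
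passage to three Gaussian copies; see also \citet{LM}. The additional
ideas are to carry the squared radius through that calculation as a
Laplace variable, much as De Kock and Eggers do for the evidence, and to
remove the larger set by log-concavity so that only $k$ enters the cost.

In Section~\ref{sec:general} we state the inequality and prove it for
arbitrary convex sets, the central step being Eq.~(\ref{central}).
Section~\ref{sec:nospare} treats the cases without spare dimensions by
separate geometric arguments. In Section~\ref{sec:designs} we return to
model comparison, and we close with a discussion in
Section~\ref{sec:discussion}.

\section{Arbitrary convex sets}
\label{sec:general}

\subsection{Definition and standardisation}

By a symmetric convex set we mean a nonempty closed convex set which is
symmetric about the origin. An ellipsoid is a set $\{x:x^TQx\le1\}$ with
$Q$ positive semidefinite. A random vector $Z\in\R^N$ is spherically
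symmetric if its law is invariant under orthogonal transformations.
Equivalently, $Z=rU$ with $U$ uniform on the unit sphere and $r\ge0$
independent of $U$.

Let $A_1$ and $A_2$ be $k\times N$ and $d\times N$ matrices, each with
orthonormal rows, where $k,d\ge1$. We assume that the number of spare
dimensions
\begin{align}
  \nu=N-k-d
\end{align}
is nonnegative. Two matrices of the same size with the same row Gram
matrix differ by an orthogonal transformation. The law of $(A_1Z,A_2Z)$
therefore depends on $A_1,A_2$ only through the cross-correlation matrix
$\Omega=A_2A_1^T$, whose operator norm is at most one. Writing
$z=(x,w,v)\in\R^k\times\R^d\times\R^\nu$, we define for $0\le t\le1$
\begin{align}
  \label{path}
  \xi(z)=x,\qquad
  \eta_t(z)=t\Omega x+(I-t^2\Omega\Omega^T)^{1/2}w .
\end{align}
This pair has cross-correlation matrix $t\Omega$. At $t=1$ it reproduces
the law of $(A_1Z,A_2Z)$, while at $t=0$ it consists of two disjoint
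blocks of coordinates.

\begin{theorem}
\label{thm:main}
Let $Z$ be spherically symmetric in $\R^N$ with $N\ge k+d$, and let
$\cL\subset\R^k$ and $\cK\subset\R^d$ be symmetric convex sets. Then
\begin{align}
  \label{main}
  t\longmapsto P\bigl(\xi(Z)\in\cL,\ \eta_t(Z)\in\cK\bigr)
\end{align}
is nondecreasing on $[0,1]$ in each of the following cases:
\begin{itemize}
\item[(a)] $N\ge k+d+2(k-1)$;
\item[(b)] $k\le2$;
\item[(c)] $\cL$ is an ellipsoid;
\item[(d)] $\cL$ is a finite intersection of cylinders
  $\{x:|P_jx|\le c_j\}$, where the $P_j$ are commuting orthogonal
  projections.
\end{itemize}
\end{theorem}

The two sets play symmetric roles, so $k$ may be taken to be the smaller
dimension. The case $k=1$ is contained in (d).

We shall repeatedly use the theorem of \citet{Prekopa}, that integrating a
log-concave function over some of its variables leaves a log-concave
function of the others. We also use the fact that an even log-concave
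function on $\R$ is nonincreasing on $[0,\infty)$.

\subsection{From the sphere to the ball}
\label{sec:ball}

Conditioning on $r$ and rescaling the sets, we may take $Z=U$. We replace
the indicators of $\cK$ and $\cL$ by smooth, positive, bounded, even
log-concave functions $f$ and $g$. Such functions are obtained by
convolving the indicator of the $j^{-1/2}$-neighbourhood of a set with the
$N(0,j^{-2}I)$ density. As $j\to\infty$, they converge boundedly at every
point to the indicator of the set. In cases (c) and (d) we take instead
\begin{align}
  \label{special}
  g(x)=\phi(x^TQx)\qquad\text{and}\qquad
  g(x)=\prod_j\phi_j(|P_jx|^2)
\end{align}
respectively. Here $\phi$ and $\phi_j$ are the corresponding
approximations to indicators of half-lines, which are smooth,
nonincreasing and log-concave. It suffices to show that the surface
integral
\begin{align}
  p(t)=\int_{|z|=1}g(x)\,f(\eta_t(z))\,dS(z)
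\end{align}
is nondecreasing. It is continuous on $[0,1]$ and differentiable on
$(0,1)$.

Put $h(x,\eta)=g(x)f(\eta)$, and let $A_t$ be the matrix of
$z\mapsto(\xi(z),\eta_t(z))$. The divergence theorem gives the spherical
form of the identity of \citet{Plackett},
\begin{align}
  p'(t)=\int_{|z|=1}z\cdot\dot A_t^T\nabla h(A_tz)\,dS
  =\frac12\int_{|z|\le1}
   \tr\Bigl[\nabla^2h(A_tz)\,\frac{d}{dt}(A_tA_t^T)\Bigr]dz .
\end{align}
Only the off-diagonal blocks of $A_tA_t^T$ depend on $t$, so half the trace
equals $\nabla f^T\Omega\nabla g$. With $F(z)=f(\eta_t(z))$ we have
$\nabla_xF=t\Omega^T\nabla f$, and hence
\begin{align}
  \label{D}
  t\,p'(t)=D:=\int_{|z|\le1}\nabla_xF(z)\cdot\nabla g(x)\,dz .
\end{align}
The function $F$ is smooth, positive, bounded, even and log-concave, and
it does not depend on $v$. All four cases reduce to showing that $D\ge0$.

\subsection{Projection onto the radius}
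\label{sec:radius}

The following gradient inequality is due to \citet{Pitt} for $k=2$. We
read $a_+^0$ as the indicator of $a>0$.

\begin{proposition}
\label{prop:gradient}
Let $k\ge2$, and let $f_1,f_2$ be bounded, even, log-concave $C^2$
functions on $\R^k$. For all $s>0$ and $\gamma\ge k-2$,
\begin{align}
  \label{gradient}
  H_\gamma(s):=\int_{\R^k}\nabla f_1\cdot\nabla f_2\;
  (s-|x|^2)_+^\gamma\,dx\ \ge\ 0 .
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a polynomial with nonnegative coefficients.}
Take vectors $a_1,\dots,a_m\in\R^k$ and split their indices into two
classes $I_1,I_2$. For $u>0$ and $\lambda_i\ge0$ define
\begin{align}
  B_l=\sum_{i\in I_l}\lambda_ia_ia_i^T\quad(l=1,2),\qquad
  \Theta=uI_k+B_1+B_2 .
\end{align}
Let $M=(a_1\cdots a_m)$, $\Lambda=\mathrm{diag}(\lambda_i)$ and
$\lambda_J=\prod_{i\in J}\lambda_i$. Let $\Gamma(\tau)$ be the Gram matrix
$M^TM$ with the entries between the two classes multiplied by $\tau$. The
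expansion in principal minors reads
\begin{align}
  \label{minors}
  \det\bigl(uI_m+\Lambda\Gamma(\tau)\bigr)
  =\sum_{J\subset\{1,\dots,m\}}u^{m-|J|}\lambda_J\det\Gamma_J(\tau).
\end{align}
We differentiate at $\tau=1$, using
\begin{align*}
  \det(uI_m+\Lambda M^TM)&=u^{m-k}\det\Theta,\\
  (uI_m+\Lambda M^TM)^{-1}\Lambda
  &=u^{-1}\bigl(\Lambda-\Lambda M^T\Theta^{-1}M\Lambda\bigr).
\end{align*}
Since $\Gamma'(1)$ has zero diagonal blocks, the derivative of the left
side of (\ref{minors}) is
$-2u^{m-k-1}\det\Theta\,\tr(B_1\Theta^{-1}B_2)$. Therefore
\begin{align}
  \label{poly}
  \det\Theta\;\tr(B_1\Theta^{-1}B_2)
  =\sum_{|J|\ge2}c_J\,u^{k+1-|J|}\lambda_J,\qquad
  c_J=-\frac12\frac{d}{d\tau}\det\Gamma_J(\tau)\Big|_{\tau=1}.
\end{align}
Sets with $|J|\le1$ are absent because their minors do not depend on
$\tau$.

The matrices $\Gamma_J(\tau)$ and $\Gamma_J(-\tau)$ are conjugate by a
diagonal matrix of signs. In particular, the affine family
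$\Gamma_J(\tau)$ is positive semidefinite on $[-1,1]$. By Minkowski's
determinant inequality, $(\det\Gamma_J(\tau))^{1/|J|}$ is concave there.
Being even, it is nonincreasing on $[0,1]$, so that $c_J\ge0$.

\emph{Step 2: three copies.}
Consider functions of the product form
\begin{align}
  \label{products}
  f_l(x)=\prod_{i\in I_l}\phi_i\bigl((a_i\cdot x)^2\bigr),\qquad l=1,2,
\end{align}
where the $\phi_i$ are smooth, nonnegative and nonincreasing on
$[0,\infty)$ and vanish for large arguments. For a $3\times k$ matrix $G$,
let $|G|^2=\tr G^TG$ and
\begin{align}
  \psi_J(G)=\prod_{i\in J}(-\phi_i')(|Ga_i|^2)
            \prod_{i\notin J}\phi_i(|Ga_i|^2)\ \ge\ 0 .
\end{align}
We claim that for every $u>0$
\begin{align}
  \label{central}
  \int_{\R^k}\nabla f_1\cdot\nabla f_2\;e^{-u|x|^2}dx
  =\frac{2}{\pi^k}\sum_{|J|\ge2}c_J\,u^{k+1-|J|}
   \int_{\R^{3\times k}}\psi_J(G)\,e^{-u|G|^2}dG .
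\end{align}
If we substitute $\phi_i(q)=e^{-\lambda_iq}$, the left side is
\begin{align*}
  4\int x^TB_1B_2x\;e^{-x^T\Theta x}dx
  =2\pi^{k/2}(\det\Theta)^{-1/2}\tr(B_1\Theta^{-1}B_2),
\end{align*}
and the integral on the right is
$\pi^{3k/2}\lambda_J(\det\Theta)^{-3/2}$. For exponentials, the claim is
thus Eq.~(\ref{poly}).

Both sides of (\ref{central}) are multilinear in the $\phi_i$ and
continuous for the norm $\sup|\phi_i|+\sup|\phi_i'|$. Each of our $\phi_i$
is a $C^1$ function of $e^{-q}\in[0,1]$, and is therefore a limit in this
norm of polynomials in $e^{-q}$. This proves the claim.

\emph{Step 3: inversion in the radius.}
For the functions (\ref{products}), $H_{k-2}$ is continuous and has at
most polynomial growth. Its Laplace transform is $(k-2)!\,u^{1-k}$ times
the left side of (\ref{central}), so
\begin{align}
  \label{laplace}
  \int_0^\infty e^{-us}H_{k-2}(s)\,ds
  =\frac{2\,(k-2)!}{\pi^k}\sum_{|J|\ge2}c_J\,u^{2-|J|}
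   \int\psi_J(G)\,e^{-u|G|^2}dG .
\end{align}
No positive power of $u$ remains. Each factor $u^{2-|J|}$ and each
integral on the right is the Laplace transform of a nonnegative measure on
$[0,\infty)$, and hence so is the whole expression. Uniqueness of the
Laplace transform gives $H_{k-2}\ge0$.

\emph{Step 4: general functions.}
Let $\chi\ge0$ be smooth with compact support in $(0,\infty)$. The weight
$\omega(x)=\int\chi(s)(s-|x|^2)_+^{k-2}ds$ is smooth with compact support,
and for $C^2$ functions
\begin{align}
  \label{weak}
  \int\chi H_{k-2}\,ds=-\int f_1\dv(\omega\nabla f_2)\,dx
  =-\int f_2\dv(\omega\nabla f_1)\,dx .
\end{align}
Fix $f_2$ of product form. The middle expression is nonnegative when $f_1$
has product form. By bounded convergence it remains so when $f_1$ is the
indicator of a finite intersection of symmetric slabs, and then of any
symmetric convex set. Integration over level sets extends this to every
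$f_1$ in the proposition. We now fix such an $f_1$ and repeat the argument
for $f_2$, using the last expression in (\ref{weak}).

Since $\chi$ is arbitrary and $H_{k-2}$ is continuous, $H_{k-2}\ge0$. For
$\gamma>k-2$, the beta integral shows that $H_\gamma(s)$ is a positive
multiple of $\int_0^s(s-q)^{\gamma-k+1}H_{k-2}(q)\,dq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $k\ge2$]
Here $\nu\ge2k-2\ge2$. Integration over $v$ in (\ref{D}) produces a
positive constant times
\begin{align}
  (1-|x|^2-|w|^2)_+^{\nu/2}
  =\frac\nu2\int_0^1\bm1\{|w|^2\le T\}\,(1-T-|x|^2)_+^{\nu/2-1}\,dT .
\end{align}
Put $\Phi_T(x)=\int_{|w|^2\le T}F(x,w)\,dw$. This function is bounded,
smooth and even, and it is log-concave by Pr\'ekopa's theorem. Up to a
positive factor, $D$ equals
\begin{align}
  \int_0^1dT\int_{\R^k}\nabla\Phi_T\cdot\nabla g\;
  (1-T-|x|^2)_+^{\nu/2-1}\,dx .
\end{align}
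As $\nu/2-1\ge k-2$, each inner integral is nonnegative by
Proposition~\ref{prop:gradient}.
\end{proof}

\subsection{Connection with Gaussian mixtures and elliptical densities}

Take $Z$ standard Gaussian, $d=k$, $\Omega=I$ and $N\ge4k-2$. The
comparison of $t=1$ with $t=0$ is then Royen's inequality
$P(\cK\cap\cL)\ge P(\cK)P(\cL)$. For other densities, spare dimensions
correspond to higher-order monotonicity of the radial profile.

\begin{corollary}
Let $\Sigma$ be positive definite with diagonal blocks of sizes $k\ge2$
and $d$, and let $\Sigma_t$ be obtained by multiplying its off-diagonal
blocks by $t$. Under the probability density
$(\det\Sigma_t)^{-1/2}h(z^T\Sigma_t^{-1}z)$, the probability of a product
$\cL\times\cK$ of symmetric convex sets is nondecreasing in $t\in[0,1]$
whenever
\begin{align}
  \label{williamson}
  h(s)=\int_0^\infty(a-s)_+^{k-2}\,\mu(da)
\end{align}
for a nonnegative measure $\mu$. No condition on $h$ is needed if $k=2$ or
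if $\cL$ is an ellipsoid.
\end{corollary}

\begin{proof}
Linear maps within the two blocks make the diagonal blocks of $\Sigma$
identity matrices. On the sphere of radius $\sqrt a$ in dimension
$k+d+2(k-1)$, the first $k+d$ coordinates have density proportional to
$(a-|z|^2)_+^{k-2}$. Under (\ref{williamson}), $h(|z|^2)$ is therefore a
marginal of a spherically symmetric law to which case (a) applies. The
last assertion follows from (b) and (c) with $N=k+d$.
\end{proof}

A smooth profile satisfies (\ref{williamson}) if $(-1)^jh^{(j)}\ge0$ for
$0\le j\le k-1$ \citep{Williamson}. For a Gaussian mixture, this is
required of all $j$.

\section{No spare dimensions}
\label{sec:nospare}

We now prove that $D\ge0$ in cases (b)--(d). The arguments apply to any
smooth, positive, even log-concave $F$ on $\R^N$, and $w$ will denote
whichever coordinates are being integrated out.

\subsection{Planar sets}

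Like Pitt's argument, the proof for $k=2$ examines the crossings of two
convex curves. It must here allow for the fact that the radius available
to $w\in\R^{N-2}$ changes from one crossing to the next. Define
\begin{align}
  \Phi(x,T)=\int_{|w|^2\le T}F(x,w)\,dw,\qquad
  \Psi(x)=\Phi(x,1-|x|^2).
\end{align}
The function $\Phi$ is even in $x$ and jointly log-concave. For $T>0$ it
is smooth, with $\partial_T\Phi>0$. Hence $\Psi$ is even and strictly
log-concave in the open unit disc, and it vanishes elsewhere. In the disc
let
\begin{align}
  V(x)=-(\nabla_x\Phi)(x,1-|x|^2),\qquad
  W(x)=-\nabla\Psi(x)=V(x)+2(\partial_T\Phi)\,x .
\end{align}
Evenness and log-concavity give $V\cdot x\ge0$, and therefore
\begin{align}
  \label{VW}
  V\cdot W\ge0 .
\end{align}

Extended by zero, $V$ is continuous. Its derivatives are
$O((1-|x|^2)^{-1/2})$ and thus integrable, so that
$D=-\int V\cdot\nabla g=\int g\dv V$. We decompose $g$ into its level sets
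and approximate these by polygons. It then suffices to show that $V$ has
nonnegative flux out of every bounded symmetric convex polygon $\Pi$ with
nonempty interior.

Traverse $\partial\Pi$ anticlockwise, with outer normal
$m(\alpha)=(\cos\alpha,\sin\alpha)$ and tangent
$\tau(\alpha)=(-\sin\alpha,\cos\alpha)$. Along each side, $\Psi$ has at
most one critical point within the disc. Changing variable to $c=\Psi$ on
the monotone pieces gives
\begin{align}
  \label{flux}
  \int_{\partial\Pi}V\cdot m
  =\int_0^\infty dc\sum_{x\in\partial\Pi,\ \Psi(x)=c}
   \frac{V\cdot m}{|W\cdot\tau|}.
\end{align}
Exclude the finitely many values of $c$ taken at vertices or critical
points. If the sum is nonempty, its terms come in pairs, namely the
endpoints of the maximal arcs of $\partial\Pi$ on which $\Psi\ge c$. We
show that each pair contributes a nonnegative amount.

Let such an arc run from $x_1$ to $x_2$, with normal angles
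$\alpha_1\le\alpha_2$ at its ends. It is disjoint from its reflection in
the origin, since otherwise it would be all of $\partial\Pi$. It therefore
subtends an angle less than $\pi$ at the origin, and
$\alpha_2-\alpha_1\le\pi$. The chord $x_2-x_1$ is a positive combination
of the directions of the sides. Its direction $\tau_0=\tau(\alpha_0)$ thus
satisfies $\alpha_1\le\alpha_0\le\alpha_2$ and $|\alpha_i-\alpha_0|<\pi$.
With $m_0=m(\alpha_0)$, the chord lies on a line $m_0\cdot x=a_0$ with
$a_0>0$.

\emph{Replacing the arc by its chord does not increase the contribution.}
For fixed vectors $V$ and $W$, Eq.~(\ref{VW}) gives
\begin{align}
  \label{turn}
  \frac{d}{d\alpha}\,\frac{V\cdot m(\alpha)}{W\cdot\tau(\alpha)}
  =\frac{V\cdot W}{(W\cdot\tau(\alpha))^2}\ \ge\ 0 .
\end{align}
At $x_2$ we have $W\cdot\tau(\alpha_2)>0$, because the boundary leaves the
level set there. Strict log-concavity along the chord gives
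$W\cdot\tau_0>0$ as well. The denominator is therefore positive on
$[\alpha_0,\alpha_2]$. In the same way, it is negative on
$[\alpha_1,\alpha_0]$ at $x_1$. By (\ref{turn}), the contribution of the
pair is at least
\begin{align}
  \label{chord}
  \frac{V(x_2)\cdot m_0}{W(x_2)\cdot\tau_0}
  -\frac{V(x_1)\cdot m_0}{W(x_1)\cdot\tau_0}.
\end{align}

\emph{The chord contributes a nonnegative amount.}
The function
\begin{align}
  \widetilde\Psi(a,b)=\Phi(am_0+b\tau_0,\ 1-a_0^2-b^2)
\end{align}
is even and log-concave. On the line $a=a_0$ it agrees with $\Psi$, and
its partial derivatives there are $-V\cdot m_0$ and $-W\cdot\tau_0$. Let
$\ell(a)$ be the length of the section at $a$ of the symmetric convex set
$\{\widetilde\Psi\ge c\}$. By the implicit function theorem,
(\ref{chord}) equals $-\ell'(a_0)$. This is nonnegative because $\ell$ is
even and concave on its support. Hence (\ref{flux}) is nonnegative, which
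proves case (b) for $k=2$. \qed

\subsection{Ellipsoids}

Extend $Q$ by zeros to $\R^N$. Let $q_1\ge\dots\ge q_N$ be its
eigenvalues, put $q_{N+1}=0$, and let $P_j$ project onto the first $j$
vectors of an orthonormal eigenbasis. Then $Q=\sum_j(q_j-q_{j+1})P_j$, and
for the first function in (\ref{special})
\begin{align}
  D=2\sum_j(q_j-q_{j+1})D_j,\qquad
  D_j=\int_{|z|\le1}\phi'(z^TQz)\;P_jz\cdot\nabla F(z)\,dz .
\end{align}
Fix $j$ with $q_j>q_{j+1}$. Write $z=se+w$, where $s>0$, $e$ is a unit
vector in the range of $P_j$, and $w\in\ker P_j$. With $\beta=e^TQe>0$ we
have
\begin{align}
  \label{top}
  z^TQz=\beta s^2+w^TQw,\qquad w^TQw\le\beta|w|^2 .
\end{align}
We change variable from $s$ to $a=z^TQz$, so that
$s=s(w)=[(a-w^TQw)/\beta]^{1/2}$. This gives
\begin{align}
  \label{Dj}
  D_j=\int\frac{de}{2\beta}\int_0^\infty da\;\phi'(a)
      \int\rho(w)\,\partial_eF(s(w)e+w)\,dw ,
\end{align}
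where
\begin{align*}
  \rho(w)=s(w)^{j-1}\,\bm1\{w^TQw<a\}\,
  \bm1\{a/\beta+|w|^2-w^TQw/\beta\le1\}.
\end{align*}
By (\ref{top}) the last constraint is convex, and this is the purpose of
ordering the eigenvalues. Thus $\rho$ is even and log-concave, with
bounded support. By Pr\'ekopa's theorem,
\begin{align}
  \Xi(\delta)=\iint_{\beta b^2+w^TQw\le a}
  \rho(w)\,F\bigl((b+\delta)e+w\bigr)\,db\,dw
\end{align}
is even and log-concave in $\delta$, so $\Xi''(0)\le0$. Integrating
$\partial_e^2F$ over $|b|\le s(w)$ and using that $\partial_eF$ is odd, we
find
\begin{align}
  \Xi''(0)=2\int\rho(w)\,\partial_eF(s(w)e+w)\,dw .
\end{align}
Since $\phi'\le0$, Eq.~(\ref{Dj}) yields $D_j\ge0$, which proves case (c).
\qed

\subsection{Commuting cylinders}

This case is a direct adaptation of the slab argument of \citet{DEOPSS}.
We include it because it covers nested regression models. For the second
function in (\ref{special}), extend the $P_j$ by zeros to $\R^N$ and
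consider the term of $D$ in which $\phi_j$ is differentiated. Write
$z=b+w$ with $b=P_jz$. Commutativity gives
$|P_lz|^2=|P_lb|^2+|P_lw|^2$, so that for fixed $b$
\begin{align}
  \rho_b(w)=\bm1\{|w|^2\le1-|b|^2\}
  \prod_{l\ne j}\phi_l\bigl(|P_lb|^2+|P_lw|^2\bigr)
\end{align}
is even and log-concave in $w$. The term in question is
\begin{align}
  2\int db\;\phi_j'(|b|^2)\,
  \frac{d}{ds}\Bigl[\int F(sb+w)\,\rho_b(w)\,dw\Bigr]_{s=1}.
\end{align}
The bracket is even and log-concave in $s$, so both factors in the
integrand are nonpositive. This proves case (d), and with it the case
$k=1$. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{Comparing designs for model comparison}
\label{sec:designs}

We first pass from two sets to any number of them.

\begin{corollary}
\label{cor:blocks}
For $i=1,\dots,q$, let $A_i$ be a $k_i\times N$ matrix with orthonormal
rows and let $\cL_i\subset\R^{k_i}$ be symmetric and convex. Suppose that
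$n=\sum_ik_i\le N$. Suppose also that for every $i<q$, either
$k_i\le\max\{2,\,1+(N-n)/2\}$ or $\cL_i$ has the form (c) or (d). Then,
for every spherically symmetric $Z$ in $\R^N$,
\begin{align}
  P(A_iZ\in\cL_i\ \text{for all }i)\ \ge\
  P(Z^{(i)}\in\cL_i\ \text{for all }i),
\end{align}
where the $Z^{(i)}$ are disjoint blocks of $k_i$ coordinates of $Z$.
\end{corollary}

\begin{proof}
For $i=1,\dots,q-1$ in turn, combine all constraints other than the $i$th
into one symmetric convex set in the span of their rows. That span has
dimension $d\le n-k_i$, so $\nu\ge N-n$ and Theorem~\ref{thm:main}
applies. It makes the $i$th block orthogonal to the rest without
increasing the probability, and it leaves the inner products among the
rest unchanged.
\end{proof}

Now let the data be $\bm y=\sigma(\bm\theta+\bm\varepsilon)$, with
$\bm\varepsilon\sim N(0,I_N)$ and $\sigma$ unknown. The null model $\cM_0$
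has $\bm\theta=0$. Each of finitely many other models $\cM_m$ specifies a
subspace $\mathcal V_m$ of dimension $K_m\ge1$. Under $\cM_m$, the vector
$\bm\theta$ is uniform on the sphere of radius $r$ in $\mathcal V_m$, and
$r$ has an arbitrary proper prior $\pi_m$ which does not depend on
$\sigma$. Our radius is that of \citet{DE} multiplied by $\sqrt N/\sigma$,
and all four of their examples are of this form.

Let $\bm u=\bm y/|\bm y|$, and let $R_m^2$ be the squared length of the
projection of $\bm u$ onto $\mathcal V_m$. At fixed $r$ and $\sigma$, the
evidence formula of De Kock and Eggers gives the likelihood ratio against
the null as
\begin{align*}
  e^{-r^2/2}\,{}_0F_1\bigl(K_m/2\,;\,r^2R_m^2|\bm y|^2/4\sigma^2\bigr).
\end{align*}
Under the null, $\bm u$ is uniform and independent of
$|\bm y|^2/\sigma^2\sim\chi^2_N$. Averaging the series term by term shows
that the density of $\bm u$ under $\cM_m$, relative to the uniform law, is
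\begin{align}
  \label{BF}
  \BF_m=\int e^{-r^2/2}\,
  {}_1F_1\Bigl(\frac N2\,;\,\frac{K_m}2\,;\,\frac{r^2R_m^2}2\Bigr)\pi_m(dr),
  \qquad \BF_0=1 .
\end{align}
The same average results from the prior $d\sigma/\sigma$, so (\ref{BF}) is
the usual Bayes factor. Note that an event $R_m^2\le c$ is in general not
convex in $\bm y$, so the Gaussian correlation inequality does not apply
to it.

Group the non-null models into $q$ families. Let $\mathcal E_i$ be the
span of the subspaces in family $i$, with dimension $k_i$, and assume that
$n=\sum_ik_i\le N$. The \emph{orthogonalised design} is obtained by
rotating each family rigidly so that the $\mathcal E_i$ become mutually
orthogonal. Correlations within a family are retained, as are all priors.

\begin{theorem}
\label{thm:design}
Suppose that $n\le N$ and that each family, with at most one exception,
either has $k_i\le\max\{2,\,1+(N-n)/2\}$ or consists of models whose
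projections commute. Then the following hold for all radial priors $\pi_m$
and all model probabilities $p_m>0$.
\begin{itemize}
\item[(i)] For any thresholds $c_m$, the null probability that
  $\BF_m>c_m$ for some $m$ is at most its value in the orthogonalised
  design.
\item[(ii)] The probability that a scale-invariant rule selects the true
  model, averaged over the priors, is at most that of the
  highest-posterior rule in the orthogonalised design.
\end{itemize}
\end{theorem}

\begin{proof}
By (\ref{BF}), $\BF_m$ is a power series in $R_m^2$ with nonnegative
coefficients. The event $\BF_m\le c_m$ is therefore empty or of the form
$R_m^2\le x_m$, with $x_m$ independent of the design. The intersection of
these events over a family confines the projection of $\bm u$ onto
$\mathcal E_i$ to a symmetric convex set. This set has the form (d) if the
projections commute. Corollary~\ref{cor:blocks} with $Z=\bm u$ gives (i).

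A scale-invariant rule $\hat m$ depends on the data only through $\bm u$.
Its success probability is
$E_0[p_{\hat m}\BF_{\hat m}]\le E_0\max_mp_m\BF_m$, with equality for the
highest-posterior rule. Inserting (i) into (\ref{success}) gives (ii).
\end{proof}

The projections commute if a family is a single model, a nested sequence,
or a collection of subsets of orthogonal predictors. In particular, for
any models with $\sum_mK_m\le N$, the best success probability over all
designs is $E\max_mp_m\BF_m$ with the $R_m^2$ drawn from the Dirichlet law
with parameters $K_m/2$ and remainder $(N-\sum_mK_m)/2$. This part uses
only the elementary case (d).

Case (a) is needed when the predictors within a family are correlated. It
covers, for instance, a search over all subsets within each of $q$ groups
of $k$ arbitrary predictors, as soon as $N\ge(q+2)k-2$. By (i), thresholds
calibrated on the orthogonalised design are then valid whatever the
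correlations between the groups.

\section{Discussion}
\label{sec:discussion}

Spherical symmetry alone yields the correlation inequality in its
orthogonal form, once there are $2(k-1)$ spare dimensions. No Gaussian or
Gaussian-mixture structure is required, and the dimension of the larger
set does not affect the number of spare dimensions. In regression these
dimensions are residual degrees of freedom, so the condition is mild when
the candidate families are small compared with the sample.

We have not shown that any spare dimensions are necessary. Their number
comes from the highest power $u^{k-1}$ in (\ref{central}), and the planar
and ellipsoidal cases show that other arguments can do better. If
Proposition~\ref{prop:gradient} held with $\gamma=0$ in every dimension,
then Eq.~(\ref{D}) would give Theorem~\ref{thm:main} for all $N\ge k+d$.
We leave this open. Theorem~\ref{thm:design} also does not compare designs
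in which a single model combines predictors from families that are rotated
relative to one another.

\end{document}
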